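# Bounded Fluxes with Musielak Weights: Sharp Rates for Trend Filtering and Orlicz–Sobolev IPM at Critical Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning problems for function classes with $m$ integrable derivatives in the critical dimension $d=2m$. For Kronecker trend filtering on a lattice with $n$ points, the known upper bound in this regime carries a factor $\log n$, while the lower bound carries only $\sqrt{\log n}$. We close this gap for every $m\ge2$. We determine the minimax risk up to constants for all radii and noise levels, and prove that Kronecker trend filtering attains it. The main step is to write $T$ dyadic scales of white noise as the $m$-th order divergence of a vector field bounded by $O(\sqrt T)$, where the usual linear construction gives $O(T)$. Our field is built nonlinearly, so that it stays near a level set of a Musielak modular. The same construction gives the minimax rate $\sqrt{\log n/n}$ for density estimation under every Orlicz–Sobolev integral probability metric of critical order in even dimension $d\ge4$. It also gives the exact order of the Gaussian complexity of Lipschitz convex functions on the four-dimensional lattice.

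## 1 Introduction

Norms of derivatives are a standard way to express regularity in machine learning. As penalties, they define total variation denoising [7, 16] and its higher-order extension, trend filtering [14, 15]. As constraints on a critic function, they define the Sobolev integral probability metrics (IPM) used to analyze density estimation and adversarial training [12, 17, 20]. In both settings, the theory changes when the number of derivatives equals half of the dimension. At this critical order, all scales contribute equally to the noise, and the rate depends on how their contributions combine.

In this work, we study the critical order when the derivatives are only assumed to be integrable. Our main example is Kronecker trend filtering (KTF) on a lattice with $n$ points. For signals of total variation $V$ and unit noise, Sadhanala, Wang, Hu and Tibshirani [14] bound its mean squared error by $O((1+V\log n)/n)$ at the critical order. Embedding an $\ell_1$ ball into the class, as in [16], gives a lower bound of order $V\sqrt{\log n}/n$ at the canonical radius $V\asymp\sqrt n$. To our knowledge, it has remained open which rate is minimax, and whether KTF attains it.

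The planar case suggests that an extra logarithmic factor might be real. For $d=2$, critics with bounded gradient and critics with integrable gradient correspond to the average-cost and bottleneck matching problems. Their logarithmic factors are $(\log n)^{1/2}$ [1] and $(\log n)^{3/4}$ [11] respectively; see also [13]. We show that this separation disappears in every higher critical dimension, even if no mixed derivative of the critic is controlled.

**Contribution.** For every $d=2m\ge4$, we obtain three results.

- We construct a flux of order $\sqrt T$ in supremum norm for $T$ scales of white noise. Consequently, the size of white noise in a critical Orlicz–Sobolev IPM does not depend on the Orlicz function.
- We determine the minimax risk over Kronecker total variation balls of every radius, and prove that KTF attains it up to constants.
- We derive sharp rates for density estimation under critical Orlicz–Sobolev IPM, and for the Gaussian complexity of convex functions in dimension four.

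**Organization.** §2 fixes the setting. §3 presents the flux theorem and relates it to earlier work. §4 gives the statistical results, and §5 concludes. All proofs are in the Appendix.

## 2 Backgrounds and Notations

Throughout, $m\ge2$ and $d=2m$. Constants in $\lesssim$ and $\asymp$, and those denoted $c,C$, depend only on $d$.

**White noise.** On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, let $\hat\xi(\kappa)$ be the Fourier coefficients of real Gaussian white noise. For an integer $T\ge1$, set
$$\xi_T(x)=\sum_{0<|\kappa|_\infty<2^{T+1}}\hat\xi(\kappa)e^{2\pi\mathrm i\kappa\cdot x}.$$
A vector field $F$ is a *flux* for a function $u$ if $\int uf=\sum_{i=1}^d\int F_i\,\partial_i^mf$ for all smooth $f$.

**Orlicz–Sobolev IPM.** For a class $\mathcal F$ of smooth functions and a signed measure $\varrho$, let $\|\varrho\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\varrho|$. The IPM between $\mu$ and $\mu'$ is $\|\mu-\mu'\|_{\mathcal F}$.

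Let $\Phi:[0,\infty)\to[0,\infty)$ be convex with $\Phi(0)=0$ and $\Phi(1)=1$. Its Luxemburg norm is $\|u\|_\Phi=\inf\{t>0:\int\Phi(|u|/t)\le1\}$. Define
$$\mathcal F_\infty=\Big\{\max_{|\alpha|=m}\|\partial^\alpha f\|_\infty\le1\Big\},\quad \mathcal F_\Phi=\Big\{\max_{|\alpha|=m}\|\partial^\alpha f\|_\Phi\le1\Big\},\quad \mathcal F_1=\Big\{\max_i\|\partial_i^mf\|_1\le1\Big\}.$$
By Jensen's inequality, $\mathcal F_\infty\subset\mathcal F_\Phi\subset\mathcal F_1$. A *Musielak modular* is a sum $\sum_i\omega_i\Phi(|y_i|)$ whose weights depend on the coordinate.

**Kronecker trend filtering.** Let $N\ge2$, $\mathbb G=\{0,\dots,N-1\}^d$ and $n=N^d$. With $D_i$ the forward difference in direction $i$, the Kronecker total variation of $\theta\in\mathbb R^{\mathbb G}$ is
$$\mathrm{TV}(\theta)=\sum_{i=1}^d\|D_i^m\theta\|_1,$$
where only differences inside $\mathbb G$ are counted. Its null space consists of the polynomials of degree less than $m$ in each variable. Let $\Pi$ be the orthogonal projection onto this space, which has dimension at most $m^d$.

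We observe $\theta^*+\sigma\zeta$, where $\zeta$ is a standard Gaussian vector. KTF of order $m-1$ [14, 15] is
$$\hat\theta_\lambda=\arg\min_\theta\ \tfrac12\|\theta^*+\sigma\zeta-\theta\|_2^2+\lambda\,\mathrm{TV}(\theta).$$
For $\lambda=\infty$, it is the projection $\Pi(\theta^*+\sigma\zeta)$.

## 3 Bounded Fluxes and the Musielak Approach

A flux $F$ for the noise bounds its correlation with every $f\in\mathcal F_1$ by $d\|F\|_\infty$. Fluxes are far from unique, and our main result chooses a small one.

**Theorem 3.1 (Bounded flux).** There is a smooth random flux $F$ for $\xi_T$ such that
$$\big(\mathbb E\|F\|_\infty^r\big)^{1/r}\lesssim\sqrt{T+r}\qquad\text{for all }r\ge1.$$

The resulting bound is sharp even for the smallest critic class.

**Theorem 3.2 (Independence of the Orlicz geometry).** If $\mathcal F_\infty\subset\mathcal F\subset\mathcal F_1$, then $\mathbb E\|\xi_T\|_{\mathcal F}\asymp\sqrt T$. In particular, this holds for every $\mathcal F_\Phi$, with constants independent of $\Phi$.

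**Theorem 3.3 (Discrete case).** Let $W(\zeta)=\sup\{\langle\zeta,\theta\rangle:\Pi\theta=0,\ \mathrm{TV}(\theta)\le1\}$. Then
$$\big(\mathbb E\,W(\zeta)^r\big)^{1/r}\lesssim\sqrt{\log n+r}\qquad\text{for all }r\ge1.$$

**Remark 3.4.** The $L^r$ norm of $\langle\zeta,\theta\rangle$ has order $\sqrt r\|\theta\|_2$. Letting $r\to\infty$ in Theorem 3.3 therefore gives
$$\|\theta-\Pi\theta\|_2\lesssim\mathrm{TV}(\theta).\tag{1}$$
This is the lattice form of a known Sobolev inequality for pure derivatives; see [8].

**Discussions.** The usual flux is a linear function of the noise. It is a Gaussian field of variance of order $T$ with about $2^{dT}$ degrees of freedom, which leads to the bound $O(T)$.

We instead add the scales one at a time, and make each increment almost tangent to a level set of a convex function $U$ at the current value of the flux. Then $U$ changes only at second order, and $T$ steps fit in a body of radius $O(\sqrt T)$.

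Two difficulties arise. First, tangency is impossible for some frequencies, and the correction blows up near them. The bad directions have codimension at least three on the sphere when $d\ge4$, so the correction is still square integrable, which suffices for random data. Second, the symbol $(\kappa_1^m,\dots,\kappa_d^m)$ degenerates near the coordinate hyperplanes. We compensate by taking for $U$ a Musielak modular whose weights depend on the shape of the frequency box.

The proofs for this section are in §B.1–§B.3.

**Related work.** Three lines of work are closest to our argument.

**• Relation with analyses of trend filtering [7, 14, 15].** These works control the noise through the pseudoinverse of the difference operator, which amounts to using a linear flux. We keep their basic inequality for penalized least squares and replace the flux.

**• Relation with nonlinear constructions in harmonic analysis [4, 19].** Choosing increments orthogonal to the current value is the idea of Uchiyama's constructive Fefferman–Stein decomposition [19]. He assumes a rank condition that makes this possible at every frequency, and that condition fails for our symbol. Bourgain and Brezis [4] construct bounded solutions of divergence equations scale by scale, for deterministic data in a critical Lebesgue space. The critical space here is $L^2$, in which $\xi_T$ has norm exponential in $T$.

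**• Relation with graph-based Orlicz–Sobolev IPM [10].** Le, Nguyen, Hino and Fukumizu define an Orlicz–Sobolev IPM on graphs. They pass to an equivalent Musielak norm and evaluate the resulting IPM as a weighted norm of a flux. We also use a flux and Musielak weights. Their flux is fixed by the shortest paths from a root, whereas ours must be chosen, and the weights guide that choice.

## 4 Statistical Properties at the Critical Order

**• Kronecker trend filtering.** We first settle the minimax problem from §1.

**Theorem 4.1 (Minimax optimality of KTF).** For all $V,\sigma>0$ and $N\ge2$,
$$\inf_{\hat\theta}\sup_{\mathrm{TV}(\theta^*)\le V}\mathbb E\|\hat\theta-\theta^*\|_2^2\ \asymp\ \sigma^2+\min\Big\{V^2,\ \sigma V\sqrt{\log(e+\sigma n/V)},\ \sigma^2n\Big\}.$$
KTF attains this order for a deterministic $\lambda\in[0,\infty]$ depending on $V,\sigma,n,d$. Moreover, the choice $\lambda=C\sigma\sqrt{\log n}$ gives, for every $\theta^*$,
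$$\mathbb E\|\hat\theta_\lambda-\theta^*\|_2^2\lesssim\sigma^2+\sigma\sqrt{\log n}\ \mathrm{TV}(\theta^*).$$

For $\sigma=1$ and $V\asymp\sqrt n$, the minimax error per lattice point is thus of order $\sqrt{\log n/n}$.

**• Density estimation.** The works [12, 17, 20] determine the polynomial order of minimax rates under Sobolev and Besov IPM. We determine the logarithm at the critical order.

**Theorem 4.2 (Density estimation under Orlicz–Sobolev IPM).** Let $\mathcal F_\infty\subset\mathcal F\subset\mathcal F_1$. Given $n\ge C$ independent samples from a density $p$ on $\mathbb T^d$,
$$\inf_{\hat p}\sup_{p\le2}\mathbb E\|\hat p-p\|_{\mathcal F}\asymp\sqrt{\frac{\log n}{n}},$$
where $\hat p$ ranges over estimators with values in the finite signed measures. One kernel estimator attains the rate for all such $\mathcal F$.

For $\Phi(t)=t^q$ with fixed $q>1$, the linear flux already gives the upper bound. Theorem 3.1 provides the endpoint $q=1$ and the uniformity in $\Phi$.

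**• Convex regression.** Dimension four is critical for convex functions, and the entropy integral gives the bound $\log n/\sqrt n$ there; see [2, 9]. Let $\mathcal C$ be the set of convex functions on $[0,1]^4$ that are $1$-Lipschitz and bounded by $1$ in absolute value.

**Proposition 4.3 (Convex functions in dimension four).** For $d=4$ and $N\ge C$,
$$\mathbb E\sup_{f\in\mathcal C}\frac1n\sum_{x\in\mathbb G}\zeta_xf(x/N)\asymp\sqrt{\frac{\log n}{n}}.$$
If the regression function belongs to $\mathcal C$, then least squares over $\mathcal C$ on this design has mean squared error $\lesssim\sigma\sqrt{\log n/n}$.

The proofs for this section are in §B.4–§B.6.

## 5 Conclusion

We showed that white noise has a flux of order $\sqrt T$ in every critical dimension $d=2m\ge4$. This removes the logarithmic gap for Kronecker trend filtering of every positive order at critical smoothness, and gives one rate for all critical Orlicz–Sobolev IPM. The argument does not cover $d=2$, and we have not optimized the dependence of the constants on $d$. Irregular designs, and penalties with different orders in different coordinates, are natural next questions.

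## A Auxiliary Results

We use two standard Gaussian facts.

**(G1)** If centered Gaussian vectors satisfy $\operatorname{Cov}X\preceq\operatorname{Cov}X'$, then $\mathbb E\|X\|^r\le\mathbb E\|X'\|^r$ for every seminorm and $r\ge1$. This follows from Jensen's inequality.

**(G2)** Let a centered Gaussian process be indexed by a subset of a unit cube of dimension at most $C$. Suppose that its variances are $\lesssim1$ and that it is $B$-Lipschitz into $L^2(\mathbb P)$, with $B\ge2$. Then the supremum of its absolute value has subgaussian norm $\lesssim\sqrt{\log B}$. This follows from Dudley's inequality in its tail form [21, §8.1].

Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K_N$ be the kernel on $\mathbb T^d$ with Fourier coefficients $\prod_i\psi(\kappa_i/N)$. The one-dimensional kernel and Jackson bounds, applied one coordinate at a time, give
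$$\|K_N\|_1\lesssim1,\qquad\|f-K_N*f\|_1\lesssim N^{-m}\sum_i\|\partial_i^mf\|_1.\tag{2}$$
Let $\Lambda_N$ be the Fourier multiplier $|\kappa|^{-m}\hat K_N(\kappa)$, set to zero at $\kappa=0$.

**Lemma A.1.** For every finite signed measure $\varrho$ and $t>0$,
$$t\,\big|\{x:|\Lambda_N\varrho(x)|>t\}\big|\lesssim\|\varrho\|_{\mathcal F_\infty}.$$

*Proof.* Assume that the right side is finite. By Hahn–Banach, there are measures $\varrho_\alpha$, $|\alpha|=m$, with total variations summing to $\|\varrho\|_{\mathcal F_\infty}$, such that $\int f\,d\varrho=\sum_\alpha\int\partial^\alpha f\,d\varrho_\alpha$. Thus $\Lambda_N\varrho$ is the sum over $\alpha$ of the multiplier $(-2\pi\mathrm i\kappa)^\alpha/|\kappa|^m$ applied to $K_N*\varrho_\alpha$. These multipliers are smooth away from zero and homogeneous of degree zero. They have weak type $(1,1)$ by the Calderón–Zygmund theorem, and (2) completes the proof. ∎

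**Lemma A.2.** Let $N\ge C$. There is a linear extension $\theta\mapsto\tilde\theta$ from $\mathbb G$ to $\mathbb Z^d$, supported in $(-N,2N)^d$, such that $\sum_i\|D_i^m\tilde\theta\|_1\lesssim\mathrm{TV}(\theta)$ whenever $\Pi\theta=0$.

*Proof.* First consider a sequence $u$ on $\{0,\dots,N-1\}$. Let $P$ be the polynomial of degree less than $m$ that agrees with its first $m$ values. For $0\le l\le m$, repeated summation gives $\|D^l(u-P)\|_1\le N^{m-l}\|D^mu\|_1$. Equivalence of norms on polynomials gives $\|D^lP\|_1\lesssim N^{-l}\|P\|_1$. Hence
$$N^{l-m}\|D^lu\|_1\lesssim\|D^mu\|_1+N^{-m}\|u\|_1=:A(u).$$

Split $u$ by a smooth partition of unity at scale $N$ into two pieces, each vanishing on one outer third of the interval. By the discrete Leibniz rule, each piece $u'$ satisfies $\|D^mu'\|_1\lesssim A(u)$.

Extend the left piece by zero to the right. Extend it to the left by the reflection [6]
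$$u'(-t)=\sum_{l=1}^m\gamma_lu'(lt),\qquad\text{where }\sum_{l=1}^m\gamma_ll^j=(-1)^j\ \text{ for }0\le j<m.$$
An $m$-th difference with step $l$ is a bounded combination of ordinary $m$-th differences, which controls the windows to the left of zero. For a window crossing zero, the $m$-th difference is a fixed linear functional of $u'(0),\dots,u'(m^2)$ that annihilates polynomials of degree less than $m$. It is therefore also a bounded combination of values of $D^mu'$.

Treat the right piece symmetrically. We obtain an extension $E$ with $\|Eu\|_1\lesssim\|u\|_1$ and $\|D^mEu\|_1\lesssim A(u)$. Then $\tilde\theta=E^{\otimes d}\theta$ satisfies
$$\|D_i^m\tilde\theta\|_1\lesssim\|D_i^m\theta\|_1+N^{-m}\|\theta\|_1.$$

Finally, $\Pi=\Pi_1\cdots\Pi_d$, where $\Pi_i$ is the polynomial projection in direction $i$. Each $\Pi_i$ is bounded on $\ell_1$, again by equivalence of norms on polynomials. Comparing with $P$ gives $\|(I-\Pi_i)\theta\|_1\lesssim N^m\|D_i^m\theta\|_1$. If $\Pi\theta=0$, telescoping yields $\|\theta\|_1\lesssim N^m\mathrm{TV}(\theta)$. ∎

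## B Proofs

### B.1 Proof for Theorem 3.1

We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$.

**Step 1: Splitting the frequencies.** First consider the frequencies with a zero coordinate. For each such $\kappa$, let $i$ be the first index maximizing $|\kappa_i|$, and add $\hat\xi(\kappa)(-2\pi\mathrm i\kappa_i)^{-m}e^{2\pi\mathrm i\kappa\cdot x}$ to $F_i$. The resulting Gaussian field has bounded variance, since $\sum|\kappa|^{-d}$ converges on each coordinate hyperplane. By (G2), its supremum has mean $\lesssim\sqrt T$. Gaussian concentration then bounds its $L^r(\mathbb P)$ norm by $C\sqrt{T+r}$.

The other frequencies are partitioned into the boxes
$$\Gamma_{s,k}=\{\kappa:2^{k-s_i}\le|\kappa_i|<2^{k-s_i+1}\text{ for all }i\},$$
where $s\in\mathbb Z_{\ge0}^d$, $\min_is_i=0$ and $\max_is_i\le k\le T$.

Fix $s$, order the coordinates so that $0=s_1\le\dots\le s_d$, and write $\Gamma_k=\Gamma_{s,k}$. Put
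$$\delta=\frac1{4d},\qquad b_j=2^{j+s_d+1},\qquad\beta=b_0^{-\delta/2}.$$
We construct a flux $F^s$ for the part of $\xi_T$ with frequencies in $\bigcup_k\Gamma_k$ such that
$$\big(\mathbb E\|F^s\|_\infty^r\big)^{1/r}\lesssim(1+s_d)\,\beta\sqrt{T+r}.\tag{3}$$
Since $\beta$ decays exponentially in $\max_is_i$, summing (3) over $s$ proves the theorem.

**Step 2: The Musielak modular.** Set
$$a_i=2^{-ms_i},\quad v=2^{-\sum_is_i},\quad h=2^{-s_d/4},\quad\omega=\frac v{h^2},\quad\omega_i=\max(a_i,\omega),\quad\ell_i=\frac{a_i}{\sqrt{\omega_i}}.$$
Then $v\le h^4$, $\ b_0^{-d}\le\omega\le\omega_i\le1=\omega_1$, and $a_i\le\ell_i\le\sqrt{\omega_i}$.

Because $m\ge2$, we have
$$\sum_is_i\ge(d-2)s_3\ge ms_3,\qquad\sum_is_i\ge s_d+(m-1)(s_2+s_3)\ge s_d+\tfrac m2(s_2+s_3).$$
The first inequality gives $v\le a_3\le a_2$, so $\ell_i\ge h\sqrt{a_i}$ for $i=2,3$. The second gives $v\le h^4\sqrt{a_2a_3}$. Also $\ell_4\ge2^{-ms_d}$. Therefore
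$$\frac v{\ell_2\ell_3}\le h^2,\qquad\frac v\omega=h^2,\qquad\ell_4^{-2\delta}\le\frac1h.\tag{4}$$

For $y,\eta\in\mathbb R^d$, define
$$U(y)=\sum_i\omega_i\cosh y_i,\qquad\nu_i(y)=\omega_i\sinh y_i,\qquad w_i(y)=\omega_i\cosh y_i,\qquad|\eta|_y^2=\sum_iw_i(y)\eta_i^2.$$
Up to an additive constant, $U$ is a Musielak modular. Its gradient is $\nu$, and $|\cdot|_y$ is the norm given by its Hessian. We will use
$$|\eta|\le\omega^{-1/2}|\eta|_y,\qquad w_i(y')\le e^{|y_i-y'_i|}w_i(y),\qquad w_i\le\omega_i+|\nu_i|.\tag{5}$$

Let $U_0=3+2^{m+7}d$ and $\mathcal A=\{y:|U(y)-U_0|\le1\}$. On the convex set $\{U\le U_0+1\}$, we have $|\nu_i|\le w_i\lesssim1$ and $|y|\lesssim1+s_d$.

**Step 3: Tangential corrections.** Fix $k$ and put $J=k-s_d$. A *symbol* is a real even function $g$ on $\Gamma_k$, with norm
$$\|g\|^2=2^{-kd}\sum_{\kappa\in\Gamma_k}g(\kappa)^2.$$
In particular $\|1\|^2=2^dv$. For $i\ge2$, let
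$$t_i=(\kappa_i/\kappa_1)^m,\qquad q_i=\nu_i-t_i\nu_1,\qquad Q=\Big(\sum_{i\ge2}\frac{q_i^2}{w_i}\Big)^{1/2}.$$
Note that $|t_i|\le2^ma_i$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi_0=\chi$ and $\chi_j(u)=\chi(2^ju)-\chi(2^{j-1}u)$ for $j\ge1$. With $e_1,\dots,e_d$ the standard basis, define for $0\le j\le J$
$$g_{ij}(y)=-\frac{\nu_1\chi_j(Q)\,q_i}{w_iQ^2},\qquad c_j(y)=\sum_{i\ge2}g_{ij}(y)(e_i-t_ie_1),\qquad c_*(y)=\nu_1\big(1-\chi(2^JQ)\big),$$
where $g_{ij}=0$ if $Q=0$. Then $\nu\cdot c_j=-\nu_1\chi_j(Q)$, and hence
$$\nu(y)\cdot\Big(e_1+\sum_{j=0}^Jc_j(y)\Big)=c_*(y).\tag{6}$$

**Lemma B.1.** Let $y,y'\in\mathcal A$ and $B=e^{|y-y'|_\infty}$. Then:

(a) $\big\|\,|c_j(y)|_y\big\|\lesssim b_j^{-\delta}$ and $\|c_*(y)\|\lesssim2^{-J}b_J^{-\delta}$.

(b) $\big\|\nu(y)\cdot(c_j(y')-c_j(y))\big\|\lesssim B^2b_j^{-\delta}|y-y'|_y$.

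(c) There is $C_1=C_1(d)$ such that $c_j$ and its first two derivatives in $y$ are $\lesssim b_j^{C_1}$ on $\{U\le U_0+1\}$, uniformly in $\kappa$. The same holds for $c_*$ with $j=J$.

*Proof.* Let $\mathsf P$ be the uniform distribution on $\Gamma_k$. We first show that
$$\mathsf P(Q\le u)\lesssim\prod_{i=2}^4\min(1,u/\ell_i)\qquad\text{for }y\in\mathcal A,\ \ 2^{-J}\le u\le4.\tag{7}$$

Suppose that $|\nu_1|<1$. Then $w_1<2$, so $w_i\ge2^{m+7}$ for some $i\ge2$. For this index, $|q_i|\ge w_i-1-2^m\ge w_i/2$. Thus $Q\ge\sqrt{w_i}/2>4$, and the event is empty.

Now suppose that $|\nu_1|\ge1$ and that the event is nonempty. Consider an index $i\in\{2,3,4\}$ with $u<\ell_i$. On the event, $|q_i|\le u\sqrt{w_i}\le\sqrt{\omega_iw_i}$. By (5),
$$w_i\le\omega_i+Ca_i+\sqrt{\omega_iw_i},$$
so $w_i\lesssim\omega_i$. The event therefore confines $t_i$ to a fixed interval of length $\lesssim u\sqrt{\omega_i}=a_iu/\ell_i$.

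For fixed $\kappa_1$ and a fixed sign of $\kappa_i$, the values of $t_i$ are monotone with spacing $\gtrsim a_i2^{s_i-k}$. The proportion of admissible $\kappa_i$ is thus $\lesssim u/\ell_i+2^{s_i-k}\lesssim u/\ell_i$. The coordinates are independent under $\mathsf P$, so conditioning on $\kappa_1$ proves (7).

Let $I_j(y)$ be the indicator of $\{Q\le2^{2-j}\}$. In (7), bound the factor with $i=4$ by $(u/\ell_4)^{2\delta}$. Bound the other two factors either by $u^2/(\ell_2\ell_3)$ or by $1$. With (4), this gives
$$(4^j+\omega^{-1})\|I_j(y)\|^2\lesssim h\,2^{-2\delta j}\lesssim b_j^{-2\delta}.\tag{8}$$

*(a)* Since $w_1t_i^2\lesssim a_i^2\le w_i$, we have $|c_j|_y^2\lesssim\sum_{i\ge2}w_ig_{ij}^2\lesssim\chi_j(Q)^2/Q^2$. For $j\ge1$, the last quantity is at most $4^jI_j$, and (8) applies. For $j=0$, it is at most $1$, and $\|1\|\lesssim h^2\lesssim b_0^{-\delta}$. Finally $|c_*|\lesssim I_J$. The same argument shows that $\|\chi_j(Q)\|\lesssim b_j^{-\delta}$.

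*(b)* Put $\eta=y'-y$, and use primes for quantities evaluated at $y'$. Then
$$\nu\cdot(c_j'-c_j)=(\nu-\nu')\cdot c_j'+(\nu_1-\nu_1')\chi_j(Q')+\nu_1\big(\chi_j(Q)-\chi_j(Q')\big).$$
By (5), $|\nu_i-\nu_i'|\le Bw_i|\eta_i|$. The first two terms therefore obey the required bound, by Cauchy–Schwarz and (a).

For the last term, write
$$\frac{q_i'}{\sqrt{w_i'}}-\frac{q_i}{\sqrt{w_i}}=\frac{q_i'-q_i}{\sqrt{w_i'}}+\frac{q_i}{\sqrt{w_i}}\Big(\sqrt{w_i/w_i'}-1\Big).$$
The first summand is $\lesssim B^{3/2}|\eta|_y$ in absolute value, because $|t_i|\lesssim\sqrt{w_i}$. The last bracket is at most $B|\eta_i|\le B\omega^{-1/2}|\eta|_y$ in absolute value. Using this also with $y$ and $y'$ exchanged, we obtain
$$|Q-Q'|\lesssim B^2|\eta|_y\big(1+\omega^{-1/2}\min(Q,Q')\big).$$
The function $\chi_j$ is $C2^j$-Lipschitz and is constant on $[2^{2-j},\infty)$. Hence
$$|\chi_j(Q)-\chi_j(Q')|\lesssim B^2|\eta|_y\,(2^j+\omega^{-1/2})\big(I_j(y)+I_j(y')\big),$$
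and (8) completes (b).

*(c)* The functions $\nu_i,w_i,q_i$ and their derivatives are bounded on this set. Moreover $w_i\ge b_j^{-d}$, and $Q\ge b_j^{-1}$ on the support of $\chi_j(Q)$. The chain rule gives polynomial bounds in $b_j$. The argument for $c_*$ is the same. ∎

**Step 4: Control of the noise.** Put $L_j=b_j^{C_1+2d}$, and let $\varepsilon\in(0,1/3)$. Finitely many exponents of the form $C\varepsilon$ occur below, with $C$ depending on $d$ but not on $\varepsilon$. We fix $\varepsilon=\varepsilon(d)$ so that all of them are at most $\delta/2$. Then
$$\sum_{j\ge0}b_j^{C\varepsilon-\delta}\lesssim\beta.\tag{9}$$

For a symbol $g$ on $\Gamma_k$, define
$$H_k[g](x)=\sum_{\kappa\in\Gamma_k}\frac{g(\kappa)\hat\xi(\kappa)}{(2\pi\kappa_1)^{2m}}e^{2\pi\mathrm i\kappa\cdot x},\qquad Z_k[g]=\partial_1^mH_k[g].$$
Vector-valued symbols are treated componentwise. These real fields have three properties:

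- $Z_k[1]e_1$ is a flux for the part of $\xi_T$ with frequencies in $\Gamma_k$.
- $\partial_i^mH_k[g]=Z_k[t_ig]$ for $i\ge2$.
- Since $d=2m$, the variance of $2^{k(m-|\alpha|)}\partial^\alpha H_k[g](x)$ is $\lesssim\|g\|^2$ for $|\alpha|\le m+2$.

Let $\mathcal G_{k,j}$ consist of the constant symbol $1$ and the symbols
$$e\cdot c_j(y),\qquad\frac{e\cdot(c_j(y')-c_j(y))}{|y'-y|}\qquad(|e|\le1,\ \ y,y'\in\mathcal A,\ \ y\ne y').$$
For $j=J$, also include $c_*(y)$ for $y\in\mathcal A$. Define
$$R_k(x)=\sup\frac{2^{k(m-|\alpha|)}\,|\partial^\alpha H_k[g](z)|}{b_j^\varepsilon\,(\|g\|+b_j^{-2d})\,(1+2^k|x-z|)^\varepsilon},$$
where the supremum is over $z\in\mathbb R^d$, $0\le j\le J$, $g\in\mathcal G_{k,j}$ and $|\alpha|\le m+1$. For such $g$ and $\alpha$,
$$2^{k(m-|\alpha|)}|\partial^\alpha H_k[g]|\le b_j^\varepsilon(\|g\|+b_j^{-2d})R_k,\qquad R_k(z)\le(1+2^k|x-z|)^\varepsilon R_k(x).\tag{10}$$

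**Lemma B.2.** The variable $S=\sup_x\big(\sum_{k=s_d}^TR_k(x)^2\big)^{1/2}$ satisfies $(\mathbb ES^r)^{1/r}\lesssim\sqrt{T+r}$.

*Proof.* Each difference quotient has the form $\int_0^1e\cdot Dc_j(y+t(y'-y))e'\,dt$ with $|e'|=1$. By Lemma B.1(c), $\mathcal G_{k,j}$ is therefore a union of boundedly many $Cb_j^C$-Lipschitz images of subsets of a unit cube of bounded dimension. This remains true after dividing each $g$ by $\|g\|+b_j^{-2d}$.

Fix $x$, $j$ and an integer $l\ge0$. By (G2), the supremum of
$$2^{k(m-|\alpha|)}|\partial^\alpha H_k[g](z)|\big/(\|g\|+b_j^{-2d})$$
over $g$, $\alpha$ and $|z-x|\le2^{l-k}$ has subgaussian norm $\lesssim\sqrt{l+\log b_j}$. Summing with the weights $b_j^{-\varepsilon}2^{-\varepsilon l}$ shows that $R_k(x)$ has subgaussian norm $\lesssim1$.

The $R_k$ are independent, since the symmetric sets $\Gamma_k$ are disjoint. Thus $\mathbb E\exp(c\sum_kR_k(x)^2)\le2^{T+1}$. By (10), $S$ is at most a constant times the maximum over a grid of $2^{dT}$ points. Hence $\mathbb Ee^{cS^2}\le2^{(d+1)T+1}$, which gives the moment bound. ∎

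The rest of the construction is deterministic.

**Step 5: The recursion.** Put
$$M=C_0\beta S,\qquad\rho=c_0\sqrt\omega\,M.$$
We choose the small constant $c_0$ in this step and the large constant $C_0$ in the next one.

Fix a smooth probability density supported in the unit ball, and let $\varphi_{k,j}$ be its dilate to radius $2^{-k}L_j$. Define the cutoff
$$\tau_k=\varphi_{k,0}*\mathbf 1\{R_k\le\rho\}.$$
It satisfies $0\le\tau_k\le1$ and $|\partial^\alpha\tau_k|\lesssim(2^k/L_0)^{|\alpha|}$ for $|\alpha|\le m$. By (10),
$$R_k\lesssim L_0^\varepsilon\rho\ \text{ on }\operatorname{supp}\tau_k,\qquad R_k\gtrsim L_0^{-\varepsilon}\rho\ \text{ on }\operatorname{supp}(1-\tau_k).\tag{11}$$

Start from a constant field $Y_{s_d}$ with $U(Y_{s_d})=U_0$. As long as $Y_k$ takes values in $\mathcal A$, define
$$\Delta_k(x)=Z_k[1](x)\,e_1+\sum_{j=0}^J\int\varphi_{k,j}(x-z)\,Z_k[c_j(Y_k(z))](x)\,dz,\qquad Y_{k+1}=Y_k+\frac{\tau_k\Delta_k}M.$$
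We prove by induction that every $Y_k$ takes values in $\mathcal A$. Assume this up to index $k$. The estimates below then hold for all steps $l\le k$.

*Size of a step.* By (5), (10) and Lemma B.1(a),
$$|\Delta_l|+2^{-l}|\nabla\Delta_l|\lesssim\omega^{-1/2}b_0^{\varepsilon-\delta}R_l.$$
By (11), we can choose $c_0=c_0(d)$ so small that
$$|\tau_l\Delta_l|\le\varepsilon M,\qquad|\nabla(\tau_l\Delta_l)|\le\varepsilon2^lM.\tag{12}$$
Summing (12) over earlier steps gives $|Y_l(z)-Y_l(x)|\le C\varepsilon\log(2+2^l|x-z|)$. Consequently,
$$e^{|Y_l(z)-Y_k(x)|_\infty}\le e^{\varepsilon(k-l)}\,b_j^{C\varepsilon}\qquad\text{if }l\le k\text{ and }|z-x|\le2^{-k}L_j.\tag{13}$$

*Weighted size of a step.* Apply (13) with both indices equal to $l$. The weights at $Y_l(x)$ and $Y_l(z)$ then differ by a factor at most $b_j^{C\varepsilon}$ on the support of $\varphi_{l,j}(x-\cdot)$. Lemma B.1(a), (9) and (10) yield
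$$|\tau_l\Delta_l(x)|_{Y_l(x)}+2^{-l}\max_i|\partial_i(\tau_l\Delta_l)(x)|_{Y_l(x)}\lesssim\beta R_l(x).\tag{14}$$

*Oscillation of the current field.* Let $|z-x|\le2^{-k}L_j$ and $l<k$. Apply (14) along the segment from $x$ to $z$. Use (13) to change the norm, and (10) to compare values of $R_l$. This gives
$$|\tau_l\Delta_l(z)-\tau_l\Delta_l(x)|_{Y_k(x)}\lesssim\min(1,L_j2^{l-k})\,e^{\varepsilon(k-l)}\,b_j^{C\varepsilon}\,\beta R_l(x).$$
Now use $\min(1,u)\le u^{3\varepsilon}$ and $e<4$, and sum over $l$:
$$|Y_k(z)-Y_k(x)|_{Y_k(x)}\lesssim b_j^{C\varepsilon}\,\frac\beta M\,\tilde R_k(x),\qquad\tilde R_k=\sum_{s_d\le l<k}2^{-\varepsilon(k-l)}R_l.\tag{15}$$
By Young's convolution inequality, $\sum_k\tilde R_k(x)^2\lesssim S^2$.

**Step 6: The modular is almost conserved.** Fix $x$ and put $y=Y_k(x)$. By (6),
$$\nu(y)\cdot\Delta_k(x)=Z_k[c_*(y)](x)+\sum_j\int\varphi_{k,j}(x-z)\,Z_k\big[\nu(y)\cdot\big(c_j(Y_k(z))-c_j(y)\big)\big](x)\,dz.$$
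The first term is $\lesssim2^{-J}\beta R_k(x)$ in absolute value, by (10) and Lemma B.1(a).

For the other terms, put $y'=Y_k(z)$ and apply (10) to a difference quotient. By Lemma B.1(b), (13) and (5), the absolute value of $Z_k[\cdots](x)$ is
$$\lesssim b_j^\varepsilon\big(b_j^{C\varepsilon-\delta}|y-y'|_y+b_j^{-2d}|y-y'|\big)R_k(x)\lesssim b_j^{C\varepsilon-\delta}\,|y-y'|_y\,R_k(x).$$
With (15) and (9), we obtain
$$|\nu(Y_k)\cdot\Delta_k|\lesssim2^{s_d-k}\beta R_k+\frac{\beta^2}M\tilde R_kR_k.$$

By (12), the step from $Y_k$ to $Y_{k+1}$ has length at most $\varepsilon$. Taylor's formula, (5) and (14) therefore give
$$|U(Y_{k+1})-U(Y_k)|\lesssim\frac\beta M2^{s_d-k}R_k+\frac{\beta^2}{M^2}\big(\tilde R_kR_k+R_k^2\big).$$
The same bound holds for all earlier steps. Summing and using Cauchy–Schwarz,
$$|U(Y_{k+1})-U_0|\lesssim\frac{\beta S}M+\frac{\beta^2S^2}{M^2}=C_0^{-1}+C_0^{-2}.$$
The implicit constant does not depend on $C_0$. For $C_0$ large enough, $Y_{k+1}$ thus takes values in $\mathcal A$, which closes the induction. In particular,
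$$\Big|\sum_{k=s_d}^T\tau_k\Delta_k\Big|=M\,|Y_{T+1}-Y_{s_d}|\lesssim(1+s_d)\beta S.\tag{16}$$

**Step 7: The exact flux.** For every smooth periodic $P$, integration by parts shows that $e_i\partial_1^mP-e_1\partial_i^mP$ is a flux for the zero function. Define
$$P_{k,i}(x)=\sum_j\int\varphi_{k,j}(x-z)\,H_k[g_{ij}(Y_k(z))](x)\,dz,$$
$$F^{s,k}=Z_k[1]e_1+\sum_{i\ge2}(e_i\partial_1^m-e_1\partial_i^m)(\tau_kP_{k,i}).$$
Then $F^s=\sum_kF^{s,k}$ is an exact flux for the frequencies in $\bigcup_k\Gamma_k$.

Expand $F^{s,k}$ by the Leibniz rule. The terms in which all derivatives fall on $H_k$ sum to $\tau_k(\Delta_k-Z_k[1]e_1)$. Hence $F^{s,k}-\tau_k\Delta_k$ consists of three kinds of terms.

1. *The term $(1-\tau_k)Z_k[1]e_1$.* By (10) and (11), its size is
$$\lesssim b_0^\varepsilon\sqrt v\,R_k\cdot\frac{L_0^\varepsilon R_k}\rho\lesssim b_0^{C\varepsilon}h\,\frac{R_k^2}M\lesssim\frac{\beta^2}MR_k^2.$$

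2. *Terms with a derivative on $\tau_k$.* They gain a factor $L_0^{-1}$ and are supported in $\operatorname{supp}(1-\tau_k)$. By Lemma B.1(a), (10) and (11), their size is
$$\lesssim L_0^{-1}\omega^{-1/2}\beta R_k\cdot\frac{L_0^\varepsilon R_k}\rho\lesssim\frac{\beta^2}MR_k^2,$$
since $\omega^{-1}\le b_0^d$ and $L_0\ge b_0^{2d}$.

3. *Terms with no derivative on $\tau_k$ and at least one on $\varphi_{k,j}$.* Derivatives of $\varphi_{k,j}$ have integral zero, so we may subtract $g_{ij}(Y_k(x))$ from the symbol. By (10), Lemma B.1(c), (5) and (15), their size is
$$\lesssim\sum_jL_j^{-1}b_j^{C_1+C\varepsilon}\,\omega^{-1/2}\,\frac\beta M\tilde R_kR_k\lesssim\frac{\beta^2}M\tilde R_kR_k.$$

Summed over $k$, these terms contribute $\lesssim\beta^2S^2/M\lesssim\beta S$. Together with (16), this gives $\|F^s\|_\infty\lesssim(1+s_d)\beta S$. Lemma B.2 now proves (3), and hence the theorem. ∎

### B.2 Proof for Theorem 3.2

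The upper bound follows from $\|\xi_T\|_{\mathcal F_1}\le d\|F\|_\infty$ and Theorem 3.1.

For the lower bound, take $N=2^{T+1}$. For each $x$, the variable $\Lambda_N\xi_T(x)$ is centered Gaussian with variance $\sum_{0<|\kappa|_\infty<N}|\kappa|^{-d}\asymp T$. Apply Lemma A.1 with $t=\sqrt T$ and take expectations. ∎

### B.3 Proof for Theorem 3.3

For bounded $N$, the claim follows from $W(\zeta)\lesssim\|\zeta\|_2$. Assume that $N\ge C$.

For $\theta$ with $\Pi\theta=0$, take $\tilde\theta$ from Lemma A.2 and extend it with period $N'=4N$. Let $B$ be the convolution of $m$ copies of $\mathbf 1_{[0,1]}$ with a smooth probability density supported in $[-1/10,1/10]$. Then $|\hat B|\gtrsim1$ on $[-1/2,1/2]$, and $B^{(m)}$ is an $m$-th difference of that density. Set
$$f_\theta(x)=N'^m\sum_{z\in\mathbb Z^d}\tilde\theta_z\prod_{i=1}^dB(N'x_i-z_i).$$

In the following, norms of $\tilde\theta$ are taken over one period. Summation by parts and $2m=d$ give
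$$\|\partial_i^mf_\theta\|_1\le\|D_i^m\tilde\theta\|_1\lesssim\mathrm{TV}(\theta).$$
Choose $T$ with $2^T\le N'<2^{T+1}$. By the discrete Parseval identity,
$$\operatorname{Var}\int\xi_Tf_\theta\ \ge\sum_{0<|\kappa|_\infty\le N'/2}|\hat f_\theta(\kappa)|^2\ \gtrsim\ \min_{t\in\mathbb R}\|\tilde\theta-t\|_2^2\ \ge\ \|\theta\|_2^2.$$
The last inequality follows by restricting to $\mathbb G$, where $\theta$ is orthogonal to the constants.

The map $\theta\mapsto f_\theta$ is linear. Thus (G1) bounds the $L^r(\mathbb P)$ norm of $W(\zeta)$ by a constant times that of $\|\xi_T\|_{\mathcal F_1}$. Theorem 3.1 completes the proof. ∎

### B.4 Proof for Theorem 4.1

**Lower bound.** The minimax risk for squared error over the $\ell_1$ ball of radius $V$ in $\mathbb R^n$, with noise level $\sigma$, has order
$$\min\{V^2,\ \sigma V\sqrt{\log(e+\sigma n/V)},\ \sigma^2n\}$$
[3, 5]. Since $\mathrm{TV}(\theta)\le d2^m\|\theta\|_1$, our class contains such a ball of radius $V/(d2^m)$. It also contains all constant vectors, which forces a risk of at least $\sigma^2$.

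**Upper bound.** The choice $\lambda=0$ has risk $\sigma^2n$. By (1), the choice $\lambda=\infty$ has risk $\lesssim\sigma^2+V^2$.

For the remaining bound, fix an integer $\ell\in[2,N]$. Cover $\mathbb G$ by $O(n/\ell^d)$ subcubes of side $\ell$, with each point in at most $2^d$ of them. Assign each point to one subcube containing it, and write accordingly $\zeta=\sum_b\zeta_b$. Let $\Pi_b$ and $W_b$ be the analogues of $\Pi$ and $W$ on subcube $b$.

Apply Theorem 3.3, (G1) and Markov's inequality with $r=2d\log\ell$. The event $E_b=\{W_b(\zeta_b)\le C\sqrt{\log\ell}\}$ then has probability at least $1-\ell^{-2d}$. Put
$$u=\sigma\sum_b\mathbf 1_{E_b}(\zeta_b-\Pi_b\zeta_b),\qquad u'=\sigma\zeta-u,\qquad\lambda=2^dC\sigma\sqrt{\log\ell}.$$
Then $|\langle u,\theta\rangle|\le\lambda\mathrm{TV}(\theta)$ for all $\theta$. By bounded overlap and Cauchy–Schwarz,
$$\mathbb E\|u'\|_2^2\lesssim\sigma^2\sum_b\Big(m^d+\big(\mathbb E\|\zeta_b\|_2^4\big)^{1/2}\ell^{-d}\Big)\lesssim\frac{\sigma^2n}{\ell^d}.$$

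The optimality condition for $\hat\theta=\hat\theta_\lambda$ gives
$$\|\hat\theta-\theta^*\|_2^2\le\langle u+u',\hat\theta-\theta^*\rangle+\lambda\mathrm{TV}(\theta^*)-\lambda\mathrm{TV}(\hat\theta)\le2\lambda\mathrm{TV}(\theta^*)+\|u'\|_2\|\hat\theta-\theta^*\|_2.$$
Therefore
$$\mathbb E\|\hat\theta-\theta^*\|_2^2\lesssim\sigma\sqrt{\log\ell}\ \mathrm{TV}(\theta^*)+\frac{\sigma^2n}{\ell^d}.$$

Taking $\ell=N$ proves the last claim of the theorem. For $\sigma\le V\le\sigma n$, taking $\ell=\max\{2,\lfloor(\sigma n/V)^{1/d}\rfloor\}$ gives risk $\lesssim\sigma V\sqrt{\log(e+\sigma n/V)}$. For $V<\sigma$ and $V>\sigma n$, the choices $\lambda=\infty$ and $\lambda=0$ already give the stated order. ∎

### B.5 Proof for Theorem 4.2

**Upper bound.** Let $\mu_n$ be the empirical measure of the samples $X_1,\dots,X_n$. Take $N=\lceil(n/\log n)^{1/d}\rceil$ and $\hat p=K_N*\mu_n$. By (2) and $p\le2$,
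$$\|K_N*p-p\|_{\mathcal F_1}\lesssim N^{-m}\le\sqrt{\log n/n}.$$

Write $\bar f=K_N*f-\int f$. Gaussian symmetrization gives
$$\mathbb E\|\hat p-K_N*p\|_{\mathcal F_1}\lesssim\frac1n\,\mathbb E\sup_{f\in\mathcal F_1}\sum_{l=1}^n\zeta_l\bar f(X_l).$$

The functions $\bar f$ lie in the space of mean-zero trigonometric polynomials of degree at most $2N$ in each variable. This space has dimension $D\lesssim N^d$. Let $A$ be the largest eigenvalue of the quadratic form $u\mapsto\sum_lu(X_l)^2$ on it, relative to $\|u\|_2^2$. Each summand has norm $D$, and the expected form has norm at most $2n$. The matrix Chernoff inequality [18, Theorem 5.1.1] gives $\mathbb EA\lesssim n+D\log D\lesssim n$.

Take $T\asymp\log n$ with $2^{T+1}>2N$. By (2), $\bar f\in C\mathcal F_1$. Conditionally on the samples, (G1) and Theorem 3.2 bound the expected supremum by $C\sqrt{AT}$. This proves the upper bound.

**Lower bound.** Now take $N=\lfloor n^{1/(4d)}\rfloor$. Let $u_1,\dots,u_D$ be the real orthonormal Fourier basis for the frequencies $0<|\kappa|_\infty\le N$, so that $D\lesssim n^{1/4}$. For $g\in\mathbb R^D$, put
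$$p_g=1+n^{-1/2}\sum_lg_lu_l.$$
Call $g$ *admissible* if $|g|\le2\sqrt D+1$. For large $n$, every admissible $g$ gives a density with $1/2\le p_g\le3/2$.

Fix an estimator $\hat p$ and a point $x$. There is a unit vector $e=e(x)$ such that
$$\Lambda_N(p_{g+e}-p_g)(x)=n^{-1/2}\Big(\sum_{0<|\kappa|_\infty\le N}|\kappa|^{-d}\Big)^{1/2}=:3t\asymp\sqrt{\log n/n}.$$
For admissible $g$, let $\pi_x(g)$ be the probability under $p_g^{\otimes n}$ that $|\Lambda_N(\hat p-p_g)(x)|>t$. Set $\pi_x(g)=0$ otherwise.

If $|g|\le2\sqrt D$, the Kullback–Leibler divergence between $p_g^{\otimes n}$ and $p_{g+e}^{\otimes n}$ is at most $2n\|p_g-p_{g+e}\|_2^2=2$. The Bretagnolle–Huber inequality gives
$$\pi_x(g)+\pi_x(g+e)\ge e^{-2}/2.$$

Let $g$ be standard Gaussian, so that $|g|\le2\sqrt D$ with probability at least $3/4$. By a change of measure and Cauchy–Schwarz, $\mathbb E\pi_x(g+e)\lesssim(\mathbb E\pi_x(g))^{1/2}$. It follows that $\mathbb E\pi_x(g)\gtrsim1$, uniformly in $x$.

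Integrating over $x$, we find an admissible $g$ with $\int\pi_x(g)\,dx\gtrsim1$. For this $g$, Lemma A.1 gives $\mathbb E\|\hat p-p_g\|_{\mathcal F_\infty}\gtrsim t$. ∎

### B.6 Proof for Proposition 4.3

Here $m=2$ and $n=N^4$.

**Upper bound.** Let $f\in\mathcal C$ and $\theta_x=f(x/N)$. Along each lattice line, the second differences of $\theta$ are nonnegative and their sum telescopes to at most $2/N$. There are $4N^3$ lines, so $\mathrm{TV}(\theta)\le8\sqrt n$. Also $\|\theta\|_2\le\sqrt n$. Hence
$$\langle\zeta,\theta\rangle\le8\sqrt n\,W(\zeta)+\sqrt n\,\|\Pi\zeta\|_2,$$
and Theorem 3.3 applies.

**Lower bound.** Choose $T$ with $2^{T+3}<N\le2^{T+4}$. For $f\in\mathcal F_\infty$, let $\bar f=K_{2^{T+1}}*f-\int f$. This trigonometric polynomial has degree less than $N/2$ in each variable, so
$$\operatorname{Var}\Big(n^{-1/2}\sum_{x\in\mathbb G}\zeta_x\bar f(x/N)\Big)=\|\bar f\|_2^2\ge\operatorname{Var}\int\xi_Tf.$$
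By (G1) and Theorem 3.2,
$$\mathbb E\sup_{f\in\mathcal F_\infty}\frac1n\sum_{x\in\mathbb G}\zeta_x\bar f(x/N)\gtrsim\sqrt{T/n}.$$

The functions $\bar f$ are periodic with mean zero and uniformly bounded Hessians. Thus $c(\bar f+C|x|^2)\in\mathcal C$ for suitable constants. Adding the fixed quadratic does not change the expected supremum, which proves the lower bound.

**Least squares.** The vector of fitted values is the projection of the data onto a closed convex set containing $\theta^*$. Therefore $\|\hat\theta-\theta^*\|_2^2\le\sigma\langle\zeta,\hat\theta-\theta^*\rangle$. Taking expectations and applying the upper bound completes the proof. ∎
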